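# Ensemble MIDAS: Polynomially Many MIPs for Multistage Stochastic Integer Programs with Short Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition methods such as MIDAS and SDDiP bound the value of a multistage stochastic integer program by building a *certificate*, a sequence of functions satisfying the Bellman inequalities. Their general iteration bounds are exponential in the state dimension. We give a randomized algorithm for risk-neutral problems with bounded integer states, stagewise independent noise and Bellman functions scaled to $[0,1]$. It solves mixed integer programs (MIPs) whose number and size are polynomial in the input length, $s$ and $1/\varepsilon$. It returns a valid bound whose expectation is within $\varepsilon$ of the best bound given by any certificate of size $s$, whether made of steps, affine cuts or Boolean circuits. If the $T$ Bellman functions are uniformly within $\eta$ of functions with $s$ steps, the expected loss is at most $2T\eta+\varepsilon$ for the first-stage decisions and $T^2\eta+\varepsilon$ for the whole policy. The algorithm replaces valid cuts by an order statistic of unverified approximations. No method that returns valid steps or affine cuts has the same guarantee unless the polynomial hierarchy collapses.

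**Keywords** stochastic programming · approximate dynamic programming · mixed-integer programming · computational complexity

## 1 Introduction

A multistage stochastic program has two obvious descriptions, and both are exponentially large. The scenario tree grows with the horizon, and a table of Bellman values grows with the state dimension. Stochastic Dual Dynamic Programming (SDDP) [14] tries to avoid both by describing each Bellman function with a modest number of cuts. Its nonconvex descendants use Lagrangian cuts (SDDiP [23]), Lipschitz cuts [1], or, in the MIDAS algorithm of Philpott, Wahid and Bonnans [15], monotone step functions.

We use the hazard-decision model of [15]. At stage $t=1,\dots,T$, the state $x\in X_t\subset\mathbb Z^N$ and an outcome $\xi_t\in\Omega_t$ are observed. A decision $u$ from a nonempty set $U_t(x,\xi_t)$ earns $r_t(x,u,\xi_t)$ and leads to $f_t(x,u,\xi_t)\in X_{t+1}$. The $\xi_t$ are independent and the initial state is $\bar x$. For a function $G$ on $X_{t+1}$, set

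$$P_t(G;x,u,\xi)=r_t(x,u,\xi)+G(f_t(x,u,\xi)),\qquad B_tG(x)=\mathbb E\max_{u\in U_t(x,\xi_t)}P_t(G;x,u,\xi_t). \tag{1}$$

We assume that these maxima are attained, and include any terminal reward in $r_T$. The Bellman functions are then

$$V_t=B_tV_{t+1},\qquad V_{T+1}=0. \tag{2}$$

Throughout, $|X_t|\le 2^b$, and rewards are scaled so that $0\le V_t\le1$. Except in section 4.4, $|\Omega_t|\le M$. For a river chain with $N$ reservoirs and integer stocks between $0$ and $K$, one can take $b=N\lceil\log_2(K+1)\rceil$.

The paper [15] closes with two suggestions. One is that outer approximations other than step functions could be embedded in the stage MIPs. The other is that a sequence of small MIPs might replace the intractable deterministic equivalent. This raises a basic question. Suppose that a short and adequate approximation exists. Can we do as well as that approximation, with work polynomial in its size, without knowing it?

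In this paper we show that we can, when each MIP solve counts as one operation. Our algorithm, Ensemble MIDAS, nearly matches the bound of every certificate of a given size. Its work is polynomial in that size, the dimension and the horizon simultaneously (Theorem 3). Its policy is near-optimal whenever some such certificate is accurate on the states that it fails to rule out by a margin $\Delta$, at a further cost polynomial in $1/\Delta$. No convexity, Lipschitz condition or closure under $B_t$ is assumed. The algorithm draws many approximations, none of which need be valid, and makes a low order statistic of them valid by solving one MIP per stage.

Lan [10] and Zhang and Sun [22] prove iteration bounds for SDDP-type methods that are exponential in $N$, and [22] gives exponential lower bounds for these methods. Leclère [11] obtains bounds polynomial in $T$ under random sampling, with a factor $2^N$ for SDDiP. Barros and Guigues [2] remove the dimension under strong convexity, but their bound grows with the number of scenarios. None of these bounds depends on the size of the best approximation.

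For linear combinations of given features, de Farias and Van Roy [5] relate approximate linear programming to the best approximation in the span. Shariff and Szepesvári [18] obtain efficient planning, with a loss quadratic in the horizon, given a small set of core states. With only a simulator, even exactly linear Bellman functions can require exponentially many queries [21]. We avoid that obstruction by optimizing over the incoming state, as the Lagrangian subproblems of [23] also do. Liberatore [12] studies the complexity of deciding whether a succinct value function exists.

Several of our tools are borrowed. The use of an NP oracle to eliminate hypotheses goes back to Bshouty et al. [4]. It was applied to succinct zero-sum games by Fortnow et al. [7], the closest precedent for our bound at the initial state. Our fitting step is the perturbed leader of Kalai and Vempala [9], with the perturbation applied to an encoding as in [6] and a stability argument as in [13]. Training a no-regret learner on its own trajectories is the idea of [16]. To our knowledge, the audited order statistic, its comparison with every certificate at every stage, and the resulting policy guarantee are new.

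Section 2 constructs the upper bound, and section 3 analyzes the fitting problem. Section 4 states the algorithm and proves the main results. Section 5 gives examples showing which features of these results cannot be improved, and section 6 concludes. The MIP formulations are in the Appendix.

## 2 Certificates and ensembles

A *candidate* is a sequence $F=(F_1,\dots,F_T)$ of functions $F_t:X_t\to[0,1]$, with $F_{T+1}=0$. It is a *certificate* if

$$F_t(x)\ge\min\{1,B_tF_{t+1}(x)\},\qquad x\in X_t,\ t=1,\dots,T. \tag{3}$$

An *$s$-step function* has the form

$$x\mapsto\min\big(\{1\}\cup\{q^h: 1\le h\le s,\ x\le x^h\}\big), \tag{4}$$

with integer corners $x^h$ and heights $q^h\in[0,1]$.

*Remark 1* (i) Suppose a method starts from $F_t=1$ and repeatedly replaces $F_t$ by $\min\{F_t,\varphi\}$, where the cut satisfies $\varphi\ge\min\{1,B_tF_{t+1}\}$. Since $F_{t+1}$ only decreases, (3) holds at every iteration.

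(ii) This covers Benders and Lagrangian cuts. It also covers MIDAS with $\delta<1$ on integer states, when $B_t$ maps nondecreasing functions to nondecreasing functions. The best $s$-step certificate is then at least as good as $s$ such cuts per stage, placed with perfect foresight.

A *test* at stage $t$ is a tuple $a=(x,(u_\xi)_{\xi\in\Omega_t})$ with $x\in X_t$ and $u_\xi\in U_t(x,\xi)$. Writing $y_+=\max\{y,0\}$, define the *defect*

$$d_t(F;a)=\Big(\min\{1,\mathbb E\,P_t(F_{t+1};x,u_{\xi_t},\xi_t)\}-F_t(x)\Big)_+\in[0,1]. \tag{5}$$

A candidate is a certificate exactly when all its defects vanish.

Let $F^1,\dots,F^m$ be arbitrary candidates. Their *audit* at stage $t$ is the problem

$$\gamma_t=\max_a\sum_{i=1}^m d_t(F^i;a). \tag{6}$$

All candidates face the same test, so $\gamma_t/m$ can be small even when each of them is badly wrong somewhere. Fix $1\le j\le m$, and let $F_t^{(j)}(x)$ be the $j$th smallest of $F^1_t(x),\dots,F^m_t(x)$. Set

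$$\Gamma_t=\gamma_t+\dots+\gamma_T,\qquad Q_t(x)=F_t^{(j)}(x)+\Gamma_t/j,\qquad Q_{T+1}=0. \tag{7}$$

**Lemma 1** *For every $t$ and $x\in X_t$,*

$$\sum_{i=1}^m\big(V_t(x)-F^i_t(x)\big)_+\le\Gamma_t. \tag{8}$$

*Consequently $Q_t\ge V_t$.*

*Proof* We use backward induction, starting from $\Gamma_{T+1}=0$. Fix $x$, and let $a$ be the test at $x$ whose decisions maximize $P_t(V_{t+1};x,\cdot,\xi)$. Let $y$ be the resulting random next state, and put

$$z^i=\mathbb E\big(V_{t+1}(y)-F^i_{t+1}(y)\big)_+.$$

The expectation in (5), taken for $F^i$, is at least $V_t(x)-z^i$. So is its minimum with $1$, because $V_t(x)\le1$. Hence

$$\big(V_t(x)-F^i_t(x)\big)_+\le d_t(F^i;a)+z^i.$$

The right-hand sides sum to at most $\gamma_t+\Gamma_{t+1}$, which proves (8). At least $j$ terms in (8) are no smaller than $V_t(x)-F_t^{(j)}(x)$, so this difference is at most $\Gamma_t/j$. □

## 3 Static fitting problem

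Fix a family of candidates $F^\theta$ indexed by $\theta\in\{0,1\}^p$, with $p\ge1$. For example, $\theta$ might list the binary digits of the corners and heights in (4) for all stages. Given a penalty $L$, we draw a candidate by solving

$$\max_{\theta\in\{0,1\}^p}\ \sigma^\top\theta-L(\theta). \tag{9}$$

The components of $\sigma$ are independent integers, with $\mathbb P(\sigma_i=z)$ proportional to $\alpha^{|z|}$ and $\alpha=1-1/(4p)$. Ties, here and below, are broken by any deterministic rule. We write $\mu(\varphi)$ for the mean of a function $\varphi$ under a distribution $\mu$.

**Lemma 2** *Let $0<w<1$, and let $d^k,g^k:\{0,1\}^p\to[0,1]$, $k=1,\dots,H$, be arbitrary functions. Put $L^k=\sum_{h<k}(d^h-wg^h)$, and let $\mu^k$ be the distribution of the solution of (9) with $L=L^k$. Then for every $\theta$,*

$$\sum_{k=1}^H\Big(wg^k(\theta)+\tfrac12\mu^k(d^k)\Big)\le 2p^2+\sum_{k=1}^H\Big(d^k(\theta)+2w\,\mu^k(g^k)\Big). \tag{10}$$

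*Proof* We first show that

$$\tfrac12\mu^k\le\mu^{k+1}\le2\mu^k. \tag{11}$$

Suppose that $\theta$ solves (9) for $(\sigma,L^k)$, and let $\sigma'=\sigma+2(2\theta-\mathbf 1)$. For $\theta'\ne\theta$ we have $(\sigma'-\sigma)^\top(\theta-\theta')\ge2$. The values of $L^{k+1}-L^k$ lie in $[-w,1]$, an interval of length less than $2$. So $\theta$ is the unique solution for $(\sigma',L^{k+1})$.

For fixed $\theta$, the map $\sigma\mapsto\sigma'$ is injective and multiplies probabilities by at least $\alpha^{2p}\ge\frac12$. This gives the left inequality in (11). Exchanging $k$ and $k+1$ gives the right one.

Now let $\Phi^k$ be the expected optimal value of (9) with $L=L^k$. Then

$$\Phi^1=\sum_{i=1}^p\mathbb E(\sigma_i)_+=\frac{p\alpha}{1-\alpha^2}\le2p^2,\qquad \Phi^{H+1}\ge-L^{H+1}(\theta),$$

where the last inequality uses $\mathbb E\sigma=0$. Evaluating the objective for $L^k$ at the solution for $L^{k+1}$, and applying (11), gives

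$$\Phi^{k+1}\le\Phi^k-\mu^{k+1}(d^k)+w\mu^{k+1}(g^k)\le\Phi^k-\tfrac12\mu^k(d^k)+2w\mu^k(g^k).$$

Summing over $k$ yields (10). □

Tests and trajectories will be chosen after the candidates are drawn. We therefore need a sample that represents $\mu^k$ for all such choices. Let $\mathcal G$ consist of the functions

$$\theta\mapsto d_t(F^\theta;a)\quad\text{and}\quad\theta\mapsto\big(c-F^\theta_t(x)\big)_+,$$

over all stages $t$, tests $a$, states $x\in X_t$ and $c\in[0,1]$.

**Lemma 3** *Let $J\ge8T$ be an integer, and let $m\ge J^4(J+(M+1)b)$. If $\theta^1,\dots,\theta^m$ are independent with common distribution $\mu$, then*

$$e:=\sup_{\varphi\in\mathcal G}\Big|\frac1m\sum_{i=1}^m\varphi(\theta^i)-\mu(\varphi)\Big|\quad\text{satisfies}\quad\mathbb E\,e\le\frac2{J^2}.$$

*Proof* A defect depends on its test only through $x$, the at most $M$ next states, and the expected immediate reward. Projecting that reward onto $[-1,1]$ does not change (5). Round the projected reward and $c$ to the nearest multiples of $J^{-2}$. This changes each function by at most $J^{-2}/2$, and hence changes $e$ by at most $J^{-2}$.

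There remain $n\le T(3J^2+2)2^{(M+1)b}$ functions with values in $[0,1]$, and

$$\ln(2n)\le 3\ln J+(M+1)b\le J+(M+1)b.$$

By Hoeffding's lemma and the sub-Gaussian maximal inequality [3, Chapter 2], the expected largest deviation among $n$ such functions is at most $\sqrt{\ln(2n)/(2m)}\le J^{-2}$. □

## 4 Multistage stochastic optimization problems

### 4.1 Ensemble MIDAS algorithm

Given $\varepsilon\in(0,1]$, set

$$J=\lceil8T/\varepsilon\rceil,\quad j=J^3(J+(M+1)b),\quad m=jJ,\quad w=\frac1{2JT},\quad H=2J^2p^2. \tag{12}$$

**Algorithm 1** Ensemble MIDAS

---

Set $L^1=0$. For $k=1,\dots,H$:

1. *Fitting:* Solve (9) with $L=L^k$ for $m$ independent perturbations, giving candidates $F^{k,1},\dots,F^{k,m}$.
2. *Audit:* For each $t$, solve (6) for these candidates, giving a test $a^k_t$. Define $\Gamma^k_t$ and $Q^k_t$ by (7).
3. *Forward pass:*
   - (a) Let $\pi^k$ be the policy that maximizes $P_t(Q^k_{t+1};x,\cdot,\xi)$ at each stage.
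   - (b) Simulate $\pi^k$ with fresh outcomes, giving states $x^k_1=\bar x,x_2^k,\dots,x^k_T$.
   - (c) Let $c^k_t$ be the $j$th smallest of $F^{k,1}_t(x^k_t),\dots,F^{k,m}_t(x^k_t)$.
4. *Update:* Set $L^{k+1}=L^k+d^k-wg^k$, where
$$d^k(\theta)=\frac1T\sum_{t=1}^T d_t(F^\theta;a^k_t),\qquad g^k(\theta)=\max_{1\le t\le T}\big(c^k_t-F^\theta_t(x^k_t)\big)_+.$$

Return $\bar v=\min_kQ^k_1(\bar x)$ and a policy $\pi$ chosen uniformly from $\pi^1,\dots,\pi^H$.

---

The update penalizes candidates that fail the audit, and rewards those that undercut the order statistic along the trajectory. Few members of the ensemble can earn this reward, and a certificate is never penalized. A certificate that kept earning the reward would therefore outperform the ensemble by more than Lemma 2 allows. To make this precise, define

$$D^k(F)=\max_{1\le t\le T}\big(Q^k_t(x^k_t)-F_t(x^k_t)\big)_+.$$

**Theorem 1** *(i) In every run, $Q^k_t\ge V_t$ for all $k$ and $t$.*

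*(ii) Every certificate $F$ in the family satisfies*

$$\frac1H\sum_{k=1}^H\mathbb E\,D^k(F)\le\varepsilon. \tag{13}$$

*In particular, $\bar v\ge V_1(\bar x)$ and $\mathbb E\,\bar v\le F_1(\bar x)+\varepsilon$.*

*Proof* (i) This is Lemma 1.

(ii) Let $F=F^\theta$. Given the earlier iterations, the parameters drawn at iteration $k$ are independent with distribution $\mu^k$. Let $e^k$ be their deviation as defined in Lemma 3, so that $\mathbb Ee^k\le2/J^2$. By (6), $\Gamma_1^k\le mT(\mu^k(d^k)+e^k)$. Hence

$$D^k(F)\le g^k(\theta)+\Gamma^k_1/j\le g^k(\theta)+JT\mu^k(d^k)+JTe^k. \tag{14}$$

At $x^k_t$, fewer than $j$ of the $m$ candidates lie strictly below $c^k_t$. Bounding the maximum in $g^k$ by a sum therefore gives

$$\mu^k(g^k)\le T(1/J+e^k). \tag{15}$$

Lemma 2 holds for every sequence of functions, so it applies to the sequence realized in any run. Since $F$ is a certificate, $d^k(\theta)=0$. Dividing (10) by $w$ gives

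$$\sum_k\big(g^k(\theta)+JT\mu^k(d^k)\big)\le4JTp^2+2\sum_k\mu^k(g^k). \tag{16}$$

Combining (14)–(16) and taking expectations, we obtain

$$\frac1H\sum_k\mathbb ED^k(F)\le\frac{4JTp^2}H+\frac{2T}J+\frac{2T(J+2)}{J^2}\le\frac{8T}J\le\varepsilon.$$

The last assertion follows from $x^k_1=\bar x$. □

### 4.2 Policies

Let $v(\pi)$ be the expected total reward of a policy $\pi$. Along its trajectory, define the *stage loss*

$$\lambda_t=\max_uP_t(V_{t+1};x_t,u,\xi_t)-P_t(V_{t+1};x_t,u_t,\xi_t).$$

Given $x_t$, the first term has mean $V_t(x_t)$. The expected losses therefore telescope, and sum to $V_1(\bar x)-v(\pi)$.

A useful certificate need not be accurate everywhere. Fix a certificate $F$ and a margin $\Delta\in(0,1]$, and put $Z_1=\{\bar x\}$. Let $Z_{t+1}$ consist of the states $f_t(x,u,\xi)$ for which $x\in Z_t$, $\xi\in\Omega_t$, $u\in U_t(x,\xi)$ and

$$P_t(F_{t+1};x,u,\xi)\ge\max_{u'}P_t(V_{t+1};x,u',\xi)-\Delta. \tag{17}$$

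These are the states that $F$ fails to rule out by the margin $\Delta$. Its *local errors* are

$$\eta_t=\max_{x\in Z_t}\big(F_t(x)-V_t(x)\big). \tag{18}$$

Lemma 1 with $m=j=1$ gives $F\ge V$. So each $Z_t$ is nonempty and $\eta_t\ge0$, with $\eta_{T+1}=0$. The algorithm knows neither $F$ nor the sets $Z_t$.

**Theorem 2** *Let $F$ be any certificate, in the family or not, with $\frac1H\sum_k\mathbb ED^k(F)\le\bar\varepsilon$. Then the returned policy satisfies $\mathbb E\lambda_t\le\eta_{t+1}+2\bar\varepsilon/\Delta$ at every stage, and*

$$\mathbb E\,v(\pi)\ge V_1(\bar x)-\sum_{t=2}^T\eta_t-\frac{2T\bar\varepsilon}\Delta. \tag{19}$$

*Proof* Consider the forward pass of iteration $k$, and drop the superscript. We have $\lambda_T=0$. For $t<T$, let $u^*$ maximize $P_t(V_{t+1};x_t,\cdot,\xi_t)$, and let $y^*$ be its next state. Since $u_t$ is optimal for $Q_{t+1}$,

$$\lambda_t\le(Q_{t+1}-V_{t+1})(x_{t+1})-(Q_{t+1}-V_{t+1})(y^*).$$

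The constant in (7) cancels in this difference, so $\lambda_t\le2$. Theorem 1(i) also gives

$$\lambda_t\le(Q_{t+1}-V_{t+1})(x_{t+1}). \tag{20}$$

Suppose that $D(F)\le\Delta$. Then for each $t<T$,

$$
\begin{aligned}
P_t(F_{t+1};x_t,u_t,\xi_t)&\ge P_t(Q_{t+1};x_t,u_t,\xi_t)-\Delta&&\text{definition of }D(F)\\
&\ge P_t(Q_{t+1};x_t,u^*,\xi_t)-\Delta&&\text{optimality of }u_t\\
&\ge P_t(V_{t+1};x_t,u^*,\xi_t)-\Delta&&\text{Theorem 1(i).}
\end{aligned}
$$

By induction, the trajectory stays in the sets $Z_t$. Now (20) gives $\lambda_t\le\eta_{t+1}+D(F)$.

If instead $D(F)>\Delta$, then $\lambda_t\le2\le2D(F)/\Delta$. In both cases

$$\lambda_t\le\eta_{t+1}+2D(F)/\Delta.$$

Take expectations, average over $k$, and sum over $t$. □

### 4.3 Multistage stochastic integer programming

Call the problem *mixed-integer linear* if it has the following form. The states lie in $\{0,\dots,K\}^N$, and we take $b=N\lceil\log_2(K+1)\rceil$. For each $t$ and $\xi$, the feasible pairs $(x,u)$ are described by a MIP with explicit variable bounds, and $r_t$ and $f_t$ are affine in $(x,u)$. All data, including the probabilities, are rational. Decisions may be continuous or integer.

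Say that a candidate has *size $s$* if each $F_t$ is one of the following:

- an $s$-step function;
- the minimum of $1$ and of affine functions whose rational coefficients have total binary length at most $s$;
- a binary fraction computed from the digits of $x$ by a Boolean circuit with at most $s$ gates and outputs.

An algorithm is *MIP-polynomial* if its expected running time is polynomial when each MIP solve counts as one operation. Writing down the MIPs is included in this time.

**Theorem 3** *There is a randomized algorithm whose input is a mixed-integer linear problem with $0\le V_t\le1$, an integer $s$, and rational $\varepsilon,\Delta\in(0,1]$, with the following properties. It is MIP-polynomial in the input length, $s$, $1/\varepsilon$ and $1/\Delta$. It returns a number $\bar v\ge V_1(\bar x)$ and a policy $\pi$ that solves one MIP per decision. For every certificate $F$ of size $s$, with local errors (18),*

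$$\mathbb E\,\bar v\le F_1(\bar x)+\varepsilon,\qquad\mathbb E\lambda_1\le\eta_2+\varepsilon,\qquad\mathbb E\,v(\pi)\ge V_1(\bar x)-\sum_{t=2}^T\eta_t-\varepsilon. \tag{21}$$

*Proof* Put $\varepsilon'=\varepsilon\Delta/(4T)$, $\beta=\lceil\log_2(T/\varepsilon')\rceil$ and $\rho=2^{-\beta}$. Given a certificate $F$ of size $s$, define

$$F'_t=\min\{1,\ \rho\lceil F_t/\rho\rceil+(T-t)\rho\},\qquad t=1,\dots,T.$$

Then $F'_t\le F_t+\varepsilon'$. Moreover $F'_{t+1}\le F_{t+1}+(T-t)\rho$, so (3) gives

$$\min\{1,B_tF'_{t+1}\}\le\min\{1,F_t+(T-t)\rho\}\le F'_t.$$

Thus $F'$ is a certificate.

In each of the three cases, $F'_t$ is computed by a circuit whose size is bounded by a fixed polynomial in $s$, $b$ and $\beta$. For step functions, the circuit stores the rounded heights. Let $\theta$ encode $T$ circuits of that size, with outputs truncated to $[0,1]$. Then $p$ is polynomial, the family contains every such $F'$, and a universal circuit of polynomial size computes $F^\theta_t(x)$ from $(\theta,x)$.

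Run Algorithm 1 on this family with accuracy $\varepsilon'$. It solves $H(m+2T)$ subproblems, which are MIPs of polynomial size by Proposition 4 in the Appendix. Since $D^k(F)\le D^k(F')+\varepsilon'$, Theorem 1 gives $\frac1H\sum_k\mathbb ED^k(F)\le2\varepsilon'$. This implies the first inequality in (21). Theorem 2 with $\bar\varepsilon=2\varepsilon'$ gives the other two. □

**Corollary 1** *In Theorem 3, take $\Delta=1$, and suppose that each $V_t$ is uniformly within $\eta$ of an $s$-step function. Then*

$$\mathbb E\,\bar v\le V_1(\bar x)+2T\eta+\varepsilon,\qquad\mathbb E\lambda_1\le2T\eta+\varepsilon,\qquad\mathbb E\,v(\pi)\ge V_1(\bar x)-T^2\eta-\varepsilon.$$

*Proof* Let $G_t$ be the approximating functions, and set $F_t=\min\{1,G_t+(2(T-t)+1)\eta\}$. This is an $s$-step function, and $F_t\le V_t+2(T-t+1)\eta$. Hence

$$B_tF_{t+1}\le V_t+2(T-t)\eta\le G_t+(2(T-t)+1)\eta.$$

So $F$ is a certificate with $\eta_t\le2(T-t+1)\eta$. Apply (21), noting that $\sum_{t\ge2}\eta_t\le T(T-1)\eta$. □

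*Remark 2* (i) The first-stage bound has the same form as the $2T\varepsilon$ bound of [15]. It is now reached with work polynomial in the number of steps needed.

(ii) To compete only with step certificates, use the step functions themselves as the family. Then $p=Ts(b+\beta+1)$ and $H=O\big(T^6s^2(b+\beta)^2/(\varepsilon\Delta)^2\big)$.

(iii) The bound $\bar v$ is valid for every $s$, and $v(\pi)$ can be estimated by simulation. One can therefore double $s$ until the estimated gap is acceptable.

### 4.4 General distributions

Independent inflows to many reservoirs make $\Omega_t$ very large. Now let each $\xi_t$ have any distribution that can be sampled. Assume that $|r_t|\le1$ and that maximizers in (1) can be selected measurably.

Modify Algorithm 1 as follows. At the start, draw $M$ independent outcomes for each stage, and use their empirical distribution in (5). Add $T/J$ to $Q^k_t$ for $t\le T$. The forward pass still samples the true distribution.

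**Proposition 1** *Let $0<\zeta<1$ and $M\ge5J^4(p+b+\ln(4T/\zeta))$. With probability at least $1-\zeta$ over the initial sample, Theorems 1 and 2 hold for the true problem conditionally on that sample, with $2\varepsilon$ in place of $\varepsilon$ in Theorem 1.*

*Proof* Fix optimal decisions $u^*_t(x,\xi)$ for the true problem. For each $t$, $x$ and $\theta$, consider

$$\max_uP_t(F^\theta_{t+1};x,u,\xi_t)\quad\text{and}\quad P_t(F^\theta_{t+1};x,u^*_t(x,\xi_t),\xi_t).$$

These at most $2T2^{p+b}$ random variables take values in $[-1,2]$. By Hoeffding's inequality, all their empirical means are within $J^{-2}$ of their expectations, except with probability at most $4T2^{p+b}\exp(-2M/(9J^4))\le\zeta$. Fix a sample with this property.

The proof of Lemma 1 uses only tests with optimal decisions. Their true defects exceed their empirical defects by at most $J^{-2}$. So (8) holds with $\Gamma_t+mTJ^{-2}$, and the added constant $T/J$ restores $Q^k_t\ge V_t$.

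A true certificate in the family has empirical defects at most $J^{-2}$. The terms $d^k(\theta)$ in (10) therefore add at most $J^{-2}/w=2T/J$ per iteration to (16). Together with the added constant, this increases the bound in (13) by $3T/J\le\varepsilon$. Lemma 3 applies to the empirical tests, and the proof of Theorem 2 does not use finiteness of $\Omega_t$. □

## 5 Examples

A MIP solver is equivalent to an NP oracle, so MIP-polynomial algorithms decide only problems in $\mathrm{BPP}^{\mathrm{NP}}$. Unless the polynomial hierarchy collapses, this class does not contain the $\Sigma_2^p$-complete problem of deciding

$$\exists y\in\{0,1\}^n\ \ \forall z\quad\psi(y,z), \tag{22}$$

where $\psi$ is a Boolean formula and $n\ge2$. Call $y$ a *witness* if $\psi(y,z)$ holds for all $z$.

### 5.1 Valid cuts

Theorem 3 matches a short certificate without finding one. We show that this is essential. A *threshold cut* on binary states is a function $\varphi$, supplied with rational $c$ and $c_0$, such that $\varphi(x)<1$ exactly when $c^\top x<c_0$. Affine cuts and MIDAS steps are threshold cuts. The following result is in the spirit of Umans's hardness results for $\Sigma_2^p$ minimization [19].

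**Theorem 4** *From (22) one can construct, in polynomial time, a deterministic two-stage mixed-integer linear problem with binary states, nondecreasing $V_2$ and optimal value $0$, such that:*

*(i) if (22) is true, some certificate with at most $2n^2$ steps has $F_1(\bar x)=0$;*

*(ii) if (22) is false, at least $\exp(n/2)$ threshold cuts $\varphi\ge V_2$ are needed to obtain a bound below $1$.*

*Hence, unless the polynomial hierarchy collapses, no MIP-polynomial algorithm achieves the first inequality in (21) with a bound given by explicit valid threshold cuts.*

*Proof* Choose a prime $\ell$ with $n^2<\ell\le2n^2$. The second-stage state is a binary array with $\ell^2$ columns and with rows indexed by $\mathbb F_\ell^2$. Let $\mathcal R(x)$ be its set of zero rows. For $y\in\{0,1\}^n$ and $h\in\mathbb F_\ell$, let $C(y,h)\subset\mathbb F_\ell^2$ be the graph of the polynomial $\tau\mapsto h+\sum_{i=1}^ny_i\tau^i$.

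The first stage earns nothing, and chooses any array with at most $\ell-1$ nonzero rows. The second stage will have $V_2(x)=1$ if

$$|\mathcal R(x)|\le n\ell\ \text{ and no }C(y,h)\subseteq\mathcal R(x)\text{ has }y\text{ a witness},$$

and $V_2(x)=0$ otherwise. This function is nondecreasing. It vanishes at all first-stage choices, because $\ell^2-\ell+1>n\ell$.

To realize $V_2$, we use the following theorem of [8]. Given $\nu$ distinct points of $\mathbb F_\ell^2$, all polynomials of degree at most $n$ passing through more than $\sqrt{n\nu}$ of them can be listed in time polynomial in $\nu$ and $\ell$.

If $|\mathcal R(x)|\le n\ell$, this lists every $C(y,h)\subseteq\mathcal R(x)$, since $\ell>n\sqrt\ell$. The second-stage decision supplies a string $z$ for each listed curve. It earns $1$ if $|\mathcal R(x)|\le n\ell$ and every supplied $z$ falsifies the corresponding $\psi(y,z)$, and earns $0$ otherwise. This reward is computed by a polynomial-size circuit, which can be written as a MIP.

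(i) Let $y$ be a witness. The $\ell$ curves $C(y,h)$ are disjoint, so every first-stage choice is zero on all rows of one of them. Each set $\{x:C(y,h)\subseteq\mathcal R(x)\}$ has the form $\{x\le x^h\}$, and $V_2$ vanishes on it. These $\ell$ steps of height $0$, together with $F_1=0$, form a certificate.

(ii) Now $V_2(x)=1$ exactly when $|\mathcal R(x)|\le n\ell$. For a valid cut, $V_2$ vanishes on $S=\{x:c^\top x<c_0\}$.

We may assume that $c\ge0$. Otherwise, replace $S$ by the set of arrays that fall in $S$ after the entries with negative coefficients are set to $1$. This is a threshold set with nonnegative coefficients. It contains $S$, and $V_2$ vanishes on it by monotonicity.

Let $I$ consist of the $n\ell$ rows with the largest coefficient sums, and let $\Lambda$ be the smallest of these sums. Let $x^\circ$ be zero on $I$, with a single $1$ in each other row, placed at that row's smallest coefficient. Each such coefficient is at most $\Lambda/\ell^2$, so $c^\top x^\circ\le\Lambda$. Since $V_2(x^\circ)=1$, we have $c_0\le\Lambda$. Thus no array in $S$ has a row of ones in $I$.

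Consider the first-stage choices that have $\ell-1$ rows of ones and are zero elsewhere. The fraction of them lying in $S$ is at most

$$(1-n/\ell)^{\ell-1}\le\exp(-n/2).$$

A bound below $1$ requires the sets $S$ to cover all these choices, which proves (ii).

Finally, suppose that an algorithm as described exists. Run it with $s=2n^2$ and $\varepsilon=\frac14$, stopping after four times its expected time bound. In case (i), Markov's inequality shows that it returns polynomially many cuts with a bound below $1$, with probability at least $\frac12$. In case (ii) this is impossible for large $n$. This decides (22) in $\mathrm{BPP}^{\mathrm{NP}}$. □

### 5.2 Accuracy, risk aversion and policies

**Proposition 2** *Consider mixed-integer linear problems in which every $V_t$ is exactly a $T$-step function. Unless the polynomial hierarchy collapses, $V_1(\bar x)$ cannot be estimated within $\varepsilon$, with probability $\frac23$, by an algorithm that is MIP-polynomial in the input length and $\log(1/\varepsilon)$. If the expectation in (1) is replaced by the worst outcome, this is so already for $\varepsilon=\frac13$.*

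*Proof* By the isolation lemma [20], random parity constraints on $y$ reduce any nonempty set of witnesses to a single one with probability $\Omega(1/n)$. They never create witnesses. By repetition, it suffices to decide instances of (22) with at most one witness.

Let the state consist of $n$ pairs of bits, and let $T=n+1$. Stage $t\le n$ earns nothing, and overwrites pair $t$ with $(1,0)$ or $(0,1)$, each with probability $\frac12$. The last stage earns $0$ if some pair is $(0,0)$, and otherwise earns $1$ if some pair is $(1,1)$. In the remaining case the state encodes a string $y$, and a decision $z$ earns $1$ if $\psi(y,z)$ is false and $0$ if it is true.

The function $V_t$ has a step of height $0$ for each of the first $t-1$ pairs being $(0,0)$. If a witness exists, there is one further step, of height $1-2^{t-n-1}$, on which those pairs are bounded above by the witness's encoding. So $V_1(\bar x)$ is $1-2^{-n}$ if a witness exists, and $1$ otherwise. With worst outcomes, the further step has height $0$, and the two values are $0$ and $1$. □

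The last example shows that a policy guarantee needs more than a short certificate that is exact at $\bar x$.

**Proposition 3** *Consider mixed-integer linear problems with $V_1(\bar x)=1$, so that the constant certificate $F_t=1$ gives the exact bound. Unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, no MIP-polynomial algorithm achieves $\mathbb E\lambda_1\le\frac15$ on all of them.*

*Proof* Quantified Boolean formulas have polynomial-time public-coin interactive proofs, with optimal acceptance probability $1$ for true formulas and at most $\frac13$ for false ones [17]. Such a proof is a problem of our form. The state is the transcript, outcomes are coins, decisions are messages, and the final reward is acceptance.

Add a first stage that chooses whether to prove a given formula or its negation. The optimal value is $1$, and the wrong choice loses at least $\frac23$. An expected loss of at most $\frac15$ therefore identifies the true formula with probability at least $0.7$. □

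## 6 Conclusion

For risk-neutral, stagewise independent problems with bounded integer states, polynomially many MIPs of polynomial size nearly match the bound of any short certificate. They also yield a near-optimal policy when that certificate is accurate on the states it cannot rule out by a given margin. This establishes a precise form of the hope expressed in [15]. Unless the polynomial hierarchy collapses, the same guarantee cannot be obtained by choosing valid steps or affine cuts more cleverly.

The result concerns the number and size of the MIPs, each of which may be hard to solve. It promises no small gap for problems without an accurate short certificate. The parameters in (12) are large, and we have not tested the algorithm numerically. Lemma 1, however, holds for every ensemble and remains true when $\gamma_t$ is replaced by an upper bound. Small ensembles, heuristic fitting and audits stopped at a dual bound would therefore still give valid bounds. We leave open whether the factor $T^2$ in Corollary 1 can be reduced to $T$.

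## Appendix: A MIP representation of the subproblems

If $|y_1-y_2|\le C$, the relation $y=\max\{y_1,y_2\}$ is represented exactly by

$$y\ge y_1,\quad y\ge y_2,\quad y\le y_1+Cz,\quad y\le y_2+C(1-z),\quad z\in\{0,1\}. \tag{23}$$

Minima and positive parts are handled in the same way. Boolean gates are special cases, with negation given by $1-y$. On integer states, the step function (4) equals

$$\min\Big\{1,\ \min_h\max\{q^h,\ x_1-x^h_1,\dots,x_N-x^h_N\}\Big\},$$

and its corners and heights are affine in their binary digits. So for both families of section 4.3, the relation $y=F^\theta_t(x)$ has an exact MIP representation of polynomial size, jointly in $(\theta,x,y)$. Call this representation a *block*.

**Proposition 4** *For these families and a mixed-integer linear problem, every subproblem of Algorithm 1 is a MIP whose expected encoding length is polynomial in the input length, the block size, $p$ and $J$.*

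*Proof* In the fitting problem, $\theta$ is variable and the states are fixed. Its objective is built by (23) from at most $HT(M+2)$ blocks.

In the audit, the parameters are fixed. The problem contains at most $M$ copies of the stage constraints, sharing the variable $x$, and at most $m(M+1)$ blocks. The defects are again expressed by (23).

The forward problem contains one copy of the stage constraints and $m$ blocks, giving the candidates' values $y_1,\dots,y_m\in[0,1]$ at the next state. Their $j$th smallest value is

$$\max\Big\{\varphi:\ \varphi\le y_i+z_i\ \ (i=1,\dots,m),\ \ \sum_{i=1}^m z_i\le j-1,\ \ z\in\{0,1\}^m\Big\},$$

because it is optimal to relax the constraints of the $j-1$ smallest values. We add $\varphi$ to the stage objective. The constant in (7) does not affect the decision.

Finally, the audit data consist only of the model and $m$ binary strings. So each audit has an optimal solution of polynomial length, with a bound independent of $k$, and we take such a solution. The stored states and values $c^k_t$ also have polynomial length. Each component of $\sigma$ has expected binary length $O(\log(2p))$. □
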